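# Linear bilevel problems: A superpolynomial smoothed lower bound for local descent under every pivot rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local minimizers of generic linear bilevel problems can be computed by a Simplex-type descent on the faces of the feasible set. We show that, in contrast to linear programming, random noise in the data does not make this approach polynomial. For every fixed $\alpha\in(0,1]$ and all large $k$ we construct a normalized problem with $k$ lower level constraints and no upper level constraints. Let all its data, zeros included, be perturbed by Gaussian noise of standard deviation $0<\sigma\le k^{-\alpha}$. Then, with probability tending to one, $k^{\Omega(\log k)}$ steps are needed to reach a local minimizer from the starting point supplied by the LP-relaxation. The bound holds for every rule that selects improving edges. It remains true if a step may minimize over a whole feasible face or follow a steepest descent direction. The proof applies to every non-degenerate problem in a neighbourhood of inverse polynomial radius.

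**Key words:** linear bilevel programming, local minimizers, smoothed analysis, pivot rules

**Mathematics Subject Classification:** 90C26, 90C60, 68Q25

## 1 Introduction

We study linear bilevel problems without upper level constraints,

$$\text{(LBL):}\quad \min_{x,y}\ a^1x+b^1y\quad\text{s.t. } y \text{ solves}\quad Q(x):\ \min_y\ b^2y\quad\text{s.t. } Ax+By\le c ,$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $k$ constraints. Transposition signs are omitted in products.

Solving LBL globally is strongly NP-hard [6], so one often settles for a local minimizer. Still [14] showed that generically all vertices of the constraint polyhedron are non-degenerate, and that local optimality at such a vertex can be tested along its edges. He built a descent method on this, which starts from the LP-relaxation and uses projected gradient steps and Simplex pivots. On random test problems its running time appeared to be polynomial.

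In general it is NP-hard to test local optimality [16] and to find a local minimizer [11], although the case $n=1$ of the second task is polynomial [15]. These results do not concern perturbed data, and linear programming suggests that perturbed data might behave much better. Spielman and Teng [13] proved that a Simplex method needs only polynomially many pivots, in the dimensions and in $1/\sigma$, after Gaussian noise of size $\sigma$ has been added to the constraints (see [3] for sharper bounds). Such a *smoothed* bound is the natural quantitative form of the statement that a method is efficient on generic problems. Does some pivot rule give a bound of this kind for local descent in LBL?

We prove that the answer is negative. There is a box of problems, of radius $k^{-O(1)}$ in every entry, such that each non-degenerate problem in it has a path of $k^{\Omega(\log k)}$ edges along which the improving feasible edge is unique. The path starts at a vertex whose active constraints do not depend on the perturbation, and Still's Phase I leads to its first edge. Neither minimization over feasible faces nor steepest descent can shorten it. The theorem concerns these methods and starting points. It is not a hardness result for arbitrary algorithms.

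The closest earlier lower bounds are of three kinds.

- For linear programs with fully perturbed constraints, the lower bounds in [3] and [7] are polynomial in the dimensions and $1/\sigma$.
- If only nonzero entries are perturbed, the Klee–Minty cube [9] survives (see [2]). Christ and Yannakakis [5] obtain robust superpolynomial bounds for policy iteration in such a model.
- Michel and Scott [10] show that the 3-FLIP search for Max-Cut with random edge weights has very long executions. These begin with moves that cancel the noise. A suitable pivot rule avoids them in their example.

We also let the descent cancel the noise, but here it is forced to do so, and it does so recursively. To each equation of an inner system we attach a new equation, called a dial, which measures the right-hand side and removes almost all of it. The inner system then runs on a polynomially smaller scale, so it can be run polynomially many times. Its variables are smaller by the same factor, and hence so are the errors they cause through the perturbed matrix. Each level doubles the number of equations, which leaves room for $\Omega(\log k)$ levels. The same exchange of a factor two in number for a polynomial factor in precision underlies the differencing method of Karmarkar and Karp [8].

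Section 2 states the results. Section 3 constructs a linear system with long sequences of bases, and Section 4 shows that one such sequence remains feasible under each small non-degenerate perturbation. In Section 5 a lower level problem is used to make this sequence compulsory.

## 2 Preliminaries and main results

As in [14] we put $N=n+m$, $z=(x,y)$, $C=[A\ B]$, $d^1=(a^1,b^1)$ and

$$M_{\rm sem}=\{z\mid Cz\le c\},\qquad M=\{(x,y)\in M_{\rm sem}\mid y\text{ solves }Q(x)\}.$$

The feasible set $M$ is a union of faces of $M_{\rm sem}$ [14, Theorem 1(b)]. A face contained in $M$ is called *feasible*.

A problem is identified with its data $P=(C,c,d^1,b^2)$, and $\|P\|$ is the largest modulus of an entry. We call $P$ *normalized* if $d^1$, $b^2$ and all rows of $[C\ c]$ have Euclidean norm at most 1. We call it *non-degenerate* if at most $N$ constraints are active at each point of $M_{\rm sem}$. Almost every problem is non-degenerate, because almost surely any $N+1$ rows of $[C\ c]$ are linearly independent.

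A *Phase I point* is obtained as in [14]: take a minimizer $(\hat x,\hat y)$ of $d^1z$ on $M_{\rm sem}$ and replace $\hat y$ by a solution of $Q(\hat x)$.

**Definition 1.** A *descent step* from $z\in M$ selects any feasible face $f\ni z$ on which $z$ does not minimize the upper level objective. It then does one of the following.

- **(S1)** It moves to a minimizer of the objective on $f$.
- **(S2)** It selects an $\ell_p$-norm, $1\le p\le\infty$, and a direction $\Delta$ that minimizes $d^1\Delta$ among the directions of norm at most 1 pointing from $z$ into $f$. It moves to any point $z+t\Delta\in f$ with $t>0$.

An improving pivot is the case where $f$ is an edge. Steps (S1) include solving the linear program obtained by fixing the active constraints of the lower level. Steps (S2) include the projected gradient steps of [14] and steepest descent on $M$ (cf. [12]). In particular, every move in Phase II of Still's algorithm is a descent step. The selections may use randomness, the history, and unlimited computation.

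**Theorem 1.** *There is an absolute constant $E$ such that for every integer $L\ge2$ there is a normalized problem $\bar P_L$, with $N<k\le2^{EL}$, that has the following property. Let $P$ be any non-degenerate problem with $\|P-\bar P_L\|\le2^{-EL}$. Then $M_{\rm sem}\subset\{z\mid\|z\|_1\le2^{EL}/4\}$, and there are vertices $v_0,\dots,v_T\in M$ with $T\ge2^{L^2}$ such that:*

(a) *The active constraints at $v_0$ do not depend on $P$. For $l<T$ the segment $[v_l,v_{l+1}]$ is the only improving feasible edge at $v_l$. The vertex $v_T$ is a local minimizer.*

(b) *Every descent step from a point of $[v_l,v_{l+1})$ ends in $[v_l,v_{l+1}]$.*

(c) *Every sequence of descent steps that leads from $v_0$, or from a Phase I point, to a local minimizer has at least $T$ steps.*

**Theorem 2.** *Let $\alpha\in(0,1]$. For all sufficiently large $k$ there is a normalized problem with $k$ constraints and fewer than $k$ variables with the following property. Add independent $\mathcal N(0,\sigma^2)$ variables to all its entries, where $0<\sigma\le k^{-\alpha}$. Then, with probability at least $1-\exp(-k^{\alpha/2})$, every sequence of descent steps from a Phase I point to a local minimizer has at least*

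$$k^{\,\alpha^2(\log_2k)/(5E^2)}$$

*steps. Hence no method of this kind has a smoothed number of steps polynomial in $k$, $N$ and $1/\sigma$.*

*Proof of Theorem 2 from Theorem 1.* Take $L=\lfloor\alpha\log_2k/(2E)\rfloor$, so that $2^{EL}\le k^{\alpha/2}$. Append constraints $0z\le1$ to $\bar P_L$ until there are $k$ constraints. There are at most $k^2+3k$ entries, and each changes by more than $k^{-\alpha/2}$ with probability at most $2\exp(-k^\alpha/2)$. So, with the stated probability, all changes are at most $2^{-EL}$ and the original constraints form a non-degenerate problem. By the bound on $\|z\|_1$ the appended constraints are then redundant and never active. Theorem 1(c) applies, and $L^2\ge\alpha^2(\log_2k)^2/(5E^2)$ for large $k$. □

The rest of the paper proves Theorem 1. We fix $L$ and call a quantity *moderate* if its modulus is at most $2^{O(L)}$, with an absolute constant in the exponent. A matrix is moderate if its dimensions and entries are. The letter $K$ denotes a moderate bound that may be enlarged a fixed number of times. We often use the following consequence of the Neumann series. If a matrix and its inverse are moderate, and the entries change by at most $\eta\le1/K$, then the matrix stays regular and its inverse changes by at most $K\eta$.

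## 3 A linear system with long sequences of bases

Put

$$r_j=2^{j+1}-2,\qquad \tau_j=2^L(r_j+4)-1,\qquad \delta=\frac1{100\,\tau_L},\qquad R=\frac{16L}{\delta}.$$

For $j\le L$ the numbers $r_j$, $\tau_j$, $1/\delta$, $R$ are moderate integers. Moreover $r_j=2r_{j-1}+2$ is even and $\tau_j$ is odd.

### The systems $G_j$

The system $G_j$ consists of a matrix $W^j$ with $r_j$ rows and a vector $h^j$ that gives each column a *height*. It stands for the program

$$\max\ h^js\quad\text{s.t.}\quad W^js=\mathbf 1,\quad s\ge0 .$$

Every row $i$ will have a *unit column* $u_i$, which is the $i$-th unit vector and has height 0.

The system $G_0$ is empty. To build $G_j$, put $r=r_{j-1}$ and call $G_{j-1}$ the *inner system*. The rows of $G_j$ are the inner rows $1,\dots,r$, a new row $i'$ for each inner row $i$, and two *clock rows*, called even and odd. The columns are as follows, and unspecified entries are zero.

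1. Each inner column keeps its entries in the inner rows. Its *load* is its height in $G_{j-1}$.

2. For $i=1,\dots,r$ there is a group of columns called *dial $i$*. Each of them is described by a pair $(w,g)$. It has entry $w$ in row $i$, entry 1 in row $i'$, and load $(-1)^{i+1}\delta g$. The columns are
$$\lambda_p:\Big(\frac pR,\frac pR\Big)\ \ (0\le p\le2R),\qquad \mu_p:\Big(\frac pR-\delta,\,5\Big)\ \ (0\le p<2R),\qquad \nu:(3,4).$$

3. A column from 1 or 2 with load $\ell$ has entry $-\ell$ in the even clock row and $+\ell$ in the odd one. Its height in $G_j$ is 0.

4. The *clock* consists of columns $\kappa_0,\dots,\kappa_{\tau_j+1}$. The column $\kappa_t$ has entry 1 in the clock row with the parity of $t$, and height $\max\{t-1,0\}$.

The unit columns of $G_j$ are the inner unit columns, the columns $\lambda_0$, and $\kappa_0,\kappa_1$. The new dials and the new clock are said to have *level $j$*. We write $W=W^L$ and $h=h^L$.

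Loads cancel when the rows are added. Therefore

$$\text{all column sums of }W^j\text{ lie in }[1-\delta,4].\tag{1}$$

Suppose that the clock columns in use are $\kappa_t,\kappa_{t+1}$ with $t\ge1$, and that the total load changes by $\Delta H$. The even clock variable then changes by $\Delta H$ and the odd one by $-\Delta H$. Thus

$$\text{the height changes by }(-1)^{t+1}\Delta H.\tag{2}$$

As in the Klee–Minty cube, each clock step reverses the objective seen by the other variables.

### Admissible sets

Level $j$ has $r+1$ *components*, where $r=r_{j-1}$. Components $1,\dots,r$ are the dials, and component $r+1$ is the inner system. For a set $S$ of columns we define four properties of a component, which need not exclude each other.

Let $S_i$ be the part of $S$ in dial $i$. The dial is

- *at rest* if $S_i\subset\{\lambda_0\}$;
- *set* if $S_i\subset\{\mu_p\}$ for some $p$;
- *returning* if $S_i\subset\{\mu_p,\lambda_0\}$ for some $p$;
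- *advancing* if, for some $0\le p<2R$, the set $S_i\cup(S\cap\{u_i\})$ lies in one of

$$\{u_i,\lambda_p,\lambda_{p+1}\},\quad\{\lambda_p,\lambda_{p+1},\mu_p\},\quad\{\lambda_{p+1},\mu_p,\nu\},\quad\{\mu_p,\nu,u_i\}.\tag{3}$$

The $\lambda_p$ are thus used like a special ordered set [4].

For the inner system, let $\kappa_t$ refer to the clock of level $j-1$ and put $\tau=\tau_{j-1}$. The inner system is *advancing* if the part of $S$ in this clock lies in three consecutive columns. For the other three properties we require that all inner columns of $S$ outside this clock are unit columns, and that the clock part lies in

- $\{\kappa_0,\kappa_1\}$ (*at rest*);
- $\{\kappa_\tau,\kappa_{\tau+1}\}$ (*set*);
- $\{\kappa_\tau,\kappa_{\tau+1},\kappa_0\}$ or $\{\kappa_\tau,\kappa_0,\kappa_1\}$ (*returning*).

The empty system has all four properties.

For $0\le t\le\tau_j$ let $t'$ be the remainder of $t$ modulo $2r+6$, and let $i(t)=\min\{t',2r+5-t'\}$. This index runs $2^L$ times through the cycle $0,1,\dots,r+2,r+2,\dots,1,0$.

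**Rule $t$ of level $j$.** Components with index below $i(t)$ are set, and those with index above $i(t)$ are at rest. If $1\le i(t)\le r+1$, then component $i(t)$ is advancing when $t'=i(t)$ and returning otherwise.

A set $S$ of columns of $G_L$ is *admissible* if two conditions hold. Its part in the clock of level $L$ lies in three consecutive columns. Whenever it contains $\kappa_t$ and $\kappa_{t+1}$ of some level, it satisfies rule $t$ of that level.

Subsets of admissible sets are admissible. Each requirement above either excludes certain columns or says that a certain part of $S$ lies in one of a list of sets of size at most three. A violation is therefore witnessed by at most four columns, together with two clock columns. Hence

$$\text{every minimal inadmissible set has at most six elements.}\tag{4}$$

### Runs

A *run of level $j$* is a sequence of sets of $r_j$ columns of $G_j$, each obtained from the previous one by a single exchange. It starts with the unit columns and goes through phases $t=0,\dots,\tau_j$. In phase $t$ the clock columns are $\kappa_t,\kappa_{t+1}$. First component $i(t)$, if it exists, does the *job* indicated by rule $t$. Then, if $t<\tau_j$, the column $\kappa_{t+2}$ replaces $\kappa_t$. The jobs are as follows.

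- An advancing dial $i$ passes, for some $0\le p<2R$, through
$$\{u_i,\lambda_0\}\to\dots\to\{u_i,\lambda_p\}\to\{\lambda_p,\lambda_{p+1}\}\to\{\lambda_{p+1},\mu_p\}\to\{\mu_p,\nu\}\to\{u_i,\mu_p\}.\tag{5}$$
- A returning dial replaces $\mu_p$ by $\lambda_0$.
- An advancing inner system performs a run of level $j-1$.
- A returning inner system passes through $\{\kappa_\tau,\kappa_{\tau+1}\}\to\{\kappa_\tau,\kappa_0\}\to\{\kappa_0,\kappa_1\}$.

For $j=1$ the last two jobs are empty. The only freedom in a run is the index $p$, which may be different each time (5) is used. A run of level 1 has $\tau_1\ge2^L$ exchanges, and a run of level $j\ge2$ contains $2^L$ runs of level $j-1$. So a run of level $L$ has at least $2^{L^2}$ exchanges.

For a basis $I$ of $W$, the *reduced height* of a column $e$ is $h_e-h_IW_I^{-1}W_e$.

**Lemma 1.** *Let $I_0,\dots,I_T$ be a run of level $L$.*

(a) *Each $W_{I_l}$ is regular and has a moderate inverse.*

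(b) *The sets $I_l\cup I_{l+1}$ are admissible. No admissible set contains $I_l$ and two further columns.*

(c) *Let $e\notin I_l$ and let $I_l\cup\{e\}$ be admissible. The reduced height of $e$ at $I_l$ is at least $1/K$ if $l<T$ and $e\in I_{l+1}$. Otherwise it is at most $-1/K$.*

*Proof.* Fix $I=I_l$. Going down from level $L$, let $j$ be the first level whose current phase does not call for a run of a nonempty inner system. Above level $j$ all dials are set. Below level $j$ the set $I$ has only unit columns, except possibly in the clock of level $j-1$.

(a) We solve $W_Is=b$ with $\|b\|_\infty\le1$, using each row once.

First treat the dials, from level $L$ downwards. A dial with one column in $I$ is determined by its row $i'$. The other columns of $I$ that meet this row belong to dials of higher levels, one dial per level, and have $|w|\le3$. At most one dial has two columns in $I$. In that case $u_i\notin I$, and no column of $I$ of lower level meets row $i$. The two variables are then determined by rows $i$ and $i'$, through a $2\times2$ matrix with determinant of modulus at least $1/R$. Hence all dial variables are $O(4^LR)$.

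Now treat the clocks, from level 1 upwards. Let $H_{j'}$ be the height of the clock of level $j'$ in $G_{j'}$, with $H_0=0$. By its row, a clock variable of level $j'$ equals $\pm H_{j'-1}$ plus a moderate term coming from $b$ and the dials. For $j'<j$ we have $H_{j'-1}=0$. For $j'\ge j$ the two clock columns are consecutive, so their heights differ by at most 1. In both cases $|H_{j'}|\le K+|H_{j'-1}|$, with $K$ independent of $j'$. So all variables are moderate.

(b) Below level $j$, the set $I_l\cup I_{l+1}$ can invoke only the first or last rule of a level. These rules require all components to be at rest, and they hold. An exchange within a job satisfies the current rule by definition. At the end of a job the current set satisfies the next rule as well. Thus $I_l\cup I_{l+1}$ is admissible.

Let $S\supset I$ be admissible. At each level $j'\ge j$ the clock part of $S$ lies in three consecutive columns. There are two cases.

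*Case 1: some clock of level $j'\ge j$ has three columns in $S$.* Take the highest such $j'$. Two consecutive rules hold at that level, and together they force each component to be set or at rest. All dials above level $j'$ are set. Counting columns gives $|S|\le r_L+1$.

*Case 2: all clocks of level at least $j$ have the same columns in $S$ as in $I$.* The rules then allow additional columns only in the component of level $j$ that has the current job, where $u_i$ is counted with an advancing dial $i$. The lists in the definition allow at most one.

(c) We first compute the effect of each exchange of the run. For the dials, put $D=3-p/R+\delta\in(1,4)$ and $\rho=D/(\delta+1/R)>2$. The following changes leave rows $i$ and $i'$ unchanged.

| entering column (rate 1) | other rates | change of $\sum_e g_es_e$ |
|---|---|---|
| $\lambda_{p+1}$ | $\lambda_p:-1,\quad u_i:-1/R$ | $1/R$ |
| $\mu_p$ | $\lambda_p:-1-R\delta,\quad\lambda_{p+1}:R\delta$ | $5-p/R+\delta>3$ |
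| $\nu$ | $\lambda_{p+1}:-\rho,\quad\mu_p:\rho-1$ | $\rho\,(5-(p+1)/R)-1>2$ |
| $u_i$ | $\nu:-1/D,\quad\mu_p:1/D$ | $1/D$ |
| $\lambda_0$ (returning) | $\mu_p:-1,\quad u_i:p/R-\delta$ | $-5$ |

An exchange of a returning inner system replaces a clock column by one of the same parity and lowers the inner height by at least 1. A clock step raises the height of its own level by 1 or 2. In every case the change extends to a vector in the kernel of $W$ by adjusting basic clock variables only.

Component $i$ advances in phases $t\equiv i$ and returns in phases $t\equiv i+1\pmod2$. Its load carries the sign $(-1)^{i+1}$. This is also true for $i=r+1$, because $r$ is even. By (2), every exchange in the table or in the return of an inner system therefore raises the height in $G_j$. An advancing inner system passes its change of height to the next level with factor $+1$. Hence every exchange of the run has reduced height at least $\delta/R$. All rates are moderate, so the reverse of an exchange has reduced height at most $-1/K$.

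It remains to list the admissible sets $I\cup\{e\}$. In Case 1, let $t$ be the phase of level $j'$. If $e=\kappa_{t-1}$, its reduced height is at most $-1$. If $e=\kappa_{t+2}$, then rule $t+1$ holds. This happens only when the job of phase $t$ is complete, so $e$ is the next entering column.

In Case 2, a pair in (5) lies only in those triples (3) that belong to the exchanges just before and after it. The same is true for a returning inner system. For a returning dial, $\mu_p$ can be joined only by $\lambda_0$, and $\lambda_0$ only by some $\mu_{p'}$. So $e$ is either the next entering column or reverses an exchange of one of the types computed above. □

## 4 Runs of the perturbed system

The next lemma is the core of the argument. The perturbation is only polynomially small in $2^{-L}$, whereas the variables along the run become as small as $\delta^{L-1}=2^{-\Theta(L^2)}$.

**Lemma 2.** *There is $\eta_0>0$, with $1/\eta_0$ moderate, such that the following holds. Let $\tilde W,\tilde b$ differ entrywise from $W,\mathbf 1$ by at most $\eta\le\eta_0$. Suppose that every solution of*

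$$\tilde Ws=\tilde b,\qquad s\ge0\tag{6}$$

*has at least $r_L$ positive entries. Then some run of level $L$ consists of feasible bases of* (6).

*Proof.* By Lemma 1(a), all sets occurring in runs are bases of $\tilde W$, and their tableaux differ from the unperturbed ones by at most $K\eta$. By (1), the set (6) is bounded. Put $\theta_j=\delta^{L-j}$. We prove the following claim by induction on $j\ge1$.

*Claim.* Consider a basis, in some run of level $L$, at which a run of level $j$ begins. It consists of the unit columns of $G_j$ and a set $O$ of columns of higher levels. Suppose that its basic solution $s^\circ$ for (6) has entries at least $\theta_j/(4\delta)$ on $O$, and that the values $\beta_i=s^\circ_{u_i}$ satisfy

$$\Big(1-\frac1{4L}\Big)^{L-j+1}\le\frac{\beta_i}{\theta_j}\le\Big(1+\frac1{4L}\Big)^{L-j+1}.\tag{7}$$

Then there is a run of level $j$ all of whose sets, joined with $O$, are feasible bases of (6).

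For $j=L$ we have $O=\emptyset$ and $|\beta_i-1|\le K\eta$, so the claim implies the lemma.

*Step 1: errors are small relative to $\theta_j$.* Let $s$ be any solution of (6) supported on $O$ and the columns of $G_j$. Let $s^j$ be its part in $G_j$. Consider the unperturbed tableau of the given basis. Its column for a non-unit column $e$ of $G_j$ has the entries $W^j_e$ on the unit columns and zeros on the dials of $O$. By (2), it has entries $\pm h^j_e$ on the clock columns of $O$. The perturbed tableau therefore gives

$$\|W^js^j-\beta\|_\infty\le K\eta\|s^j\|_1,\qquad \|s_O-s^\circ_O\|_\infty\le h^js^j+K\eta\|s^j\|_1 .\tag{8}$$

Here $K$ comes directly from Lemma 1(a), so it does not grow during the induction. Also, (8) compares $s$ directly with $s^\circ$, so errors do not accumulate along the run.

We now measure all variables in units of $\theta_j$. By (7), $3/4\le\beta_i\le4/3$. Adding the rows in (8) and using (1) gives $\|s^j\|_1\le2r_j$. Thus

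$$W^js^j\approx\beta,\tag{9}$$

where $\approx$ denotes an error of at most $K\eta$. We choose $\eta_0$ so that this error is below $1/(10R)$.

Adding the two clock rows in (9) shows that the clock variables of level $j$ have sum below 3. So $h^js^j\le3\tau_j\le3/(100\delta)$. By (8), all variables in $O$ remain at least 1.

*Step 2: variables that cannot vanish.* We build the run by Simplex pivots, always entering the column that the definition of a run prescribes. We maintain the following invariant: whenever dial $i$ of level $j$ is set at $\mu_p$,

$$\Big|\beta_i-\frac pR\,\beta_{i'}\Big|\le\frac2R\,\beta_{i'} .\tag{10}$$

Consider a point on the edge of a pivot that is not part of a run of level $j-1$. By (9), the variables of dial $i$ have sum $\approx\beta_{i'}$. The inner columns in use are unit columns or clock columns of level $j-1$. Within the inner rows, each of them has a single nonzero entry, equal to 1. Let $\pi_i$ be the sum of the inner variables in row $i$. If dial $i$ is at rest, then $\pi_i\approx\beta_i$. If it is set, then (9) and (10) give

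$$|\pi_i-\delta\beta_{i'}|\le\frac3R\,\beta_{i'}\le\frac{\delta\beta_{i'}}{4L}.\tag{11}$$

The total load of the dials has modulus at most $7.5\,r_{j-1}\delta\le0.075$. The inner load vanishes unless all dials are set, and then it is at most $4\delta\tau_{j-1}\le0.04$ by (11). Hence the clock variables in each clock row of level $j$ have sum at least $1/2$.

So the sum of the variables stays positive in each of the following groups: a dial of level $j$, a clock row of level $j$, and an inner row whose dial is at rest or set. A variable that is the only one in use in its group cannot leave the basis.

*Step 3: the leaving variables.* By non-degeneracy, exactly one variable vanishes at the end of each pivot. In a clock step, and in an exchange of a returning inner system, Step 2 leaves only the clock column with the same parity as the entering one. This is the prescribed exchange.

In an exchange of dial $i$, Step 2 leaves only the two other columns in the corresponding line of the table. The perturbed rates differ from those in the table by at most $K\eta$. The rates $R\delta$, $\rho-1$ and $1/D$ are at least $1/4$. So is the rate $p/R-\delta$ of a returning dial, because (10) gives $p/R\ge1/2$. Variables with these rates increase. This forces the prescribed exchange in the last four lines of the table.

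In the first line, either $\lambda_p$ or $u_i$ leaves, and (5) permits both. The basis containing $\{u_i,\lambda_{2R}\}$ cannot be reached, because (9) would make the variable $u_i$ negative, as $\beta_i-2\beta_{i'}\le-1/6$. So $u_i$ leaves for some $p<2R$. At that vertex (9) reads

$$s_{\lambda_p}+s_{\lambda_{p+1}}\approx\beta_{i'},\qquad \frac pR\,s_{\lambda_p}+\frac{p+1}R\,s_{\lambda_{p+1}}\approx\beta_i .$$

This implies (10) for the column $\mu_p$ at which the dial is then set.

*Step 4: the inner runs.* Let $j\ge2$. When a run of level $j-1$ is due, all dials of level $j$ are set and the inner columns in the basis are the unit columns. By (11), and by (7) for $\beta_{i'}$, their values satisfy (7) for level $j-1$. All other basic variables are at least $1/2$ in the present units, so they exceed $\theta_j/4=\theta_{j-1}/(4\delta)$. The induction hypothesis supplies a feasible run of level $j-1$. Afterwards (9) and (10) still hold with the same $\beta$, and we continue. For $j=1$ there are no inner runs, which starts the induction. □

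## 5 The bilevel problem

### Construction

Let $q$ be the number of columns of $W$, and from now on put $r=r_L$. Let $\mathcal F$ be the family of minimal inadmissible sets. By (4), $|\mathcal F|\le q^6$ is moderate. For $F\in\mathcal F$ let $\chi_F\in\mathbb R^q$ have entries 1 on $F$ and $-1/(16q)$ elsewhere.

The upper level variable $x\in\mathbb R^{q-r}$ lists values for the non-unit columns. Let $s(x)$ be the solution of $Ws=\mathbf 1$ with these values. The lower level variables are $y_0$ and $y_F$, $F\in\mathcal F$. The constraints are

$$\begin{aligned}
&s:=s(x)-\sum_Fy_F\chi_F-\gamma y_0\mathbf 1\ \ge0,\qquad y_F\ge0,\qquad y_0\ge0,\\
&\omega:=4r-y_0-\sum_Fy_F-\sum_{e\text{ non-unit}}s_e\ \ge0 .
\end{aligned}\tag{12}$$

The objectives, both to be minimized, are

$$\text{lower level: }\ y_0-\sum_Fy_F,\qquad\quad \text{upper level: }\ -h\,s(x)+\Lambda\Big(\sum_Fy_F-y_0\Big).\tag{13}$$

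Using lower level variables to detect violated combinatorial conditions is a standard device (see [1]). The small negative entries of $\chi_F$ make it stable under perturbation. The variable $y_0$ only serves to steer Phase I.

Let $P$ be a non-degenerate problem whose data differ from (12), (13) by at most $\varepsilon$. The numbers $\Lambda$, $1/\gamma$, $1/\varepsilon$ are chosen in this order, each as a sufficiently large fixed power of $2^L$. The bounds $K$ below do not depend on these three choices.

From now on $s_e,y_F,y_0,\omega$ denote the *slacks of the corresponding constraints of $P$*. In the unperturbed problem the $N$ slacks

$$s_e\ (e\text{ non-unit}),\qquad y_F\ (F\in\mathcal F),\qquad y_0\tag{14}$$

are affine coordinates on $\mathbb R^N$, and the change of coordinates is moderate in both directions. The same therefore holds for $P$. Expressing the slacks of the unit columns in these coordinates gives

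$$\tilde Ws+\sum_Fy_FV_F+y_0V_0=\tilde b,\tag{15}$$

where $\tilde W,V_F,V_0,\tilde b$ differ from $W,W\chi_F,\gamma W\mathbf 1,\mathbf 1$ by at most $K\varepsilon$. The formula for $\omega$ in (12) holds up to changes of at most $K\varepsilon$ in its coefficients. In particular, $\|z\|_1\le K$ on $M_{\rm sem}$.

On the hyperplane $y_0=0$ the upper level objective is, up to a constant,

$$-\tilde hs+\sum_F\Lambda_Fy_F,\qquad \|\tilde h-h\|_\infty\le K\Lambda\varepsilon,\quad|\Lambda_F-\Lambda|\le K.\tag{16}$$

By (1), the entries of $W\chi_F$ have sum at least $1-\delta-1/4$. Adding the rows of (15) shows that $\sum s_e+\sum y_F\le2r$ at points of $M_{\rm sem}$ with $y_0=0$. Hence $\omega>0$ at all such points.

**Lemma 3.**

(a) *Every point of $M$ has $y_0=0$.*

(b) *A point of $M_{\rm sem}$ at which $y_0$ and all $y_F$ vanish belongs to $M$ if and only if $S=\{e\mid s_e>0\}$ is admissible.*

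*Proof.* For fixed $x$ we use the slacks $y_0,y_F$ as coordinates of the lower level problem. The partial derivatives of the other slacks, and of the lower level objective, differ from their unperturbed values by at most $K\varepsilon$.

(a) Decreasing $y_0$ increases every $s_e$ and $\omega$, and improves the lower level objective.

(b) Let $S$ be admissible. Then each $F\in\mathcal F$ has an element outside $S$. The function $\sum_{e\notin S}s_e$ vanishes at the given point. Its derivative with respect to $y_F$ is at most $-1+1/16+K\varepsilon<0$, and its derivative with respect to $y_0$ is at most $-\gamma+K\varepsilon<0$. So the given point is the only feasible point of $Q(x)$.

If $S$ is inadmissible, it contains some $F\in\mathcal F$. Increasing $y_F$ increases all $s_e$ with $e\notin F$, while $\omega$ and the $s_e$ with $e\in F$ are positive. A small increase is therefore feasible, and it improves the lower level objective. □

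### The path

The face on which $y_0$ and all $y_F$ vanish is described by (6). We have $k-N=r+1$ and $P$ is non-degenerate, so every point of this face has at least $r$ positive slacks $s_e$. Lemma 2 gives a run $I_0,\dots,I_T$ of feasible bases, with $T\ge2^{L^2}$. Let $v_l$ be the vertex whose positive slacks are $\omega$ and those in $I_l$. By Lemmas 1(b) and 3(b), each segment $[v_l,v_{l+1}]$ is a feasible edge.

The $N$ slacks that vanish at $v_l$ are affine coordinates. In these coordinates, Lemma 1(a) and (16) give, for $y_0=0$,

$$d^1z=d^1v_l-\sum_{e\notin I_l}\rho^l_es_e+\sum_F\Lambda^l_Fy_F,\qquad|\rho^l_e|\le K,\quad\frac\Lambda2\le\Lambda_F^l\le2\Lambda .\tag{17}$$

The number $\rho_e^l$ differs from the reduced height of $e$ by at most $K\Lambda\varepsilon$. So it has the sign stated in Lemma 1(c) whenever $I_l\cup\{e\}$ is admissible. Let $\Delta_F^l$ be the edge direction at $v_l$ along which $y_F$ grows at rate 1. By Lemma 1(a), it has norm at most $K$ in every $\ell_p$-norm.

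**Lemma 4.** *Let $f$ be a feasible face containing $v_l$.*

(a) *If $l<T$ and $v_{l+1}\in f$, then $v_{l+1}$ is the unique minimizer of $d^1z$ on $f$. Otherwise $v_l$ is.*

(b) *In the first case let $z\in[v_l,v_{l+1})$. For every $\ell_p$-norm, the steepest descent direction in $f$ at $z$ is unique and is a positive multiple of $v_{l+1}-v_l$.*

*Proof.* (a) The face $f$ is obtained by releasing some of the slacks that vanish at $v_l$. By Lemma 3(a), $y_0$ is not released. Apply Lemma 3(b) to the subface on which all $y_F$ vanish. It shows that $I_l$ and the released columns together form an admissible set. By Lemma 1(b), at most one column $e$ is released.

Unless this is the entering column of the next exchange, all released slacks have positive coefficients in (17). Then $v_l$ is the unique minimizer. If it is the entering column, then $f$ contains $v_{l+1}$ and $d^1v_{l+1}<d^1v_l$. At $v_{l+1}$ the one released column is the column that has just left the basis. Its edge is ascending, so the same argument shows that $v_{l+1}$ is the unique minimizer.

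(b) Let $\Delta^*$ be the unit vector in the direction $v_{l+1}-v_l$, and write $d^1\Delta^*=-a$. By (17), $0<a\le K$. A direction pointing from $z$ into $f$ has the form

$$\Delta=\xi\Delta^*+\sum_F\xi_F\Delta^l_F,\qquad\xi_F\ge0 .$$

Put $\vartheta=\sum_F\xi_F$. If $\|\Delta\|\le1$, then $|\xi|\le1+K\vartheta$, and so

$$d^1\Delta\ \ge\ -a(1+K\vartheta)+\frac\Lambda2\,\vartheta .$$

For $\Lambda>2K^2$ this exceeds $-a$ unless $\vartheta=0$. Thus $\Delta^*$ is the only steepest direction. □

### Proof of Theorem 1

The basis $I_0$ consists of the unit columns, whatever $P$ is. A face containing a point of $[v_l,v_{l+1})$ contains $v_l$, and $M$ is a finite union of feasible faces. Lemma 4 therefore gives (a) and (b). No point of the path before $v_T$ is a local minimizer, so (c) follows for the start $v_0$.

It remains to treat Phase I. Replace $y_0$ by $\omega$ in the coordinates (14). Up to a constant, the unperturbed upper level objective is then

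$$-h\,s(x)+\Lambda\Big(\omega+\sum_{e\text{ non-unit}}s_e+2\sum_Fy_F\Big).$$

For $P$, all its coefficients in these coordinates are thus at least $\Lambda-K>0$. At the point where these coordinates vanish, $y_0$ is within $K\varepsilon$ of $4r$. By (15), the slacks of the unit columns there are at least $1-K\gamma>0$. So this point is the unique solution $(\hat x,\hat y)$ of the LP-relaxation, and (12) gives $\|\hat x\|_1\le K\gamma$.

Let $z^*$ be a Phase I point. It has $x=\hat x$ and $y_0=0$. Every $F\in\mathcal F$ contains a non-unit column, because $I_0$ is admissible. The derivative estimate in the proof of Lemma 3(b) then shows that at $z^*$

$$0\le\sum_{e\text{ non-unit}}s_e\le K\gamma-\frac12\sum_Fy_F .$$

Hence all coordinates (14) of $z^*$ are at most $K\gamma$. With $\Psi=\sum_F\Lambda_F^0y_F$, we obtain

$$\|z^*-v_0\|_2\le K\gamma,\qquad\Psi(z^*)\le K\Lambda\gamma.\tag{18}$$

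Let $U$ be a ball around $v_0$, of radius $1/K$, in which $\omega$ and the slacks of the unit columns are positive. Every face that meets $U$ contains $v_0$. Consider a point $z\in U\cap M$.

If $\Psi(z)=0$, then the support of $s$ is admissible and contains $I_0$. The only column that can be added to $I_0$ is $\kappa_2$ of level $L$. So $z\in[v_0,v_1)$.

If $\Psi(z)>0$, some $y_F$ is positive, and $-\Delta_F^0$ points into every feasible face through $z$. After normalization this direction has slope at most $-\Lambda/(2K)$. In particular, $z$ is not a local minimizer. By Lemma 4(a), a step (S1) from $z$ ends at $v_0$ or $v_1$. The unit direction of a step (S2) has slope at most $-\Lambda/(2K)$, and the terms $\rho^0_es_e$ in (17) contribute at most $K$ to this slope in modulus. For large $\Lambda$, the function $\Psi$ therefore decreases by at least 1 per unit length of the step.

Since $\Psi\ge0$, (18) shows that consecutive steps (S2) from $z^*$, taken while $\Psi>0$, have total Euclidean length at most $K\Lambda\gamma$. For small $\gamma$ they cannot leave $U$. Thus every sequence of descent steps from $z^*$ to a local minimizer first meets the path in $[v_0,v_1]$, and reaching $v_1$ takes at least one step. By (b), at least $T$ steps are needed in total. This proves (c).

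Finally, divide all data by a common power of two so that the problem becomes normalized. This changes neither $M_{\rm sem}$ nor $M$ nor the descent steps, and it divides the tolerance $\varepsilon$ by a moderate factor. The number of constraints, the inverse tolerance and the bound on $\|z\|_1$ are all $2^{O(L)}$. So a suitable absolute constant $E$ exists. □

**Remark 1.** In (13), $b^1$ is a negative multiple of $b^2$. The centres $\bar P_L$ are therefore linear min-max problems.

**Remark 2.** The active constraints at $v_0$ and $v_T$ are the same for all perturbations, but the path between them is not fixed. It adapts to the noise through the indices $p$ in (5). A method that knows the construction could go to $v_T$ at once, which is why the result is restricted to descent steps and to the stated starting points.

**Remark 3.** Theorem 2 does not contradict the experiments in [14], where the data are entirely random rather than perturbations of a chosen problem. We do not know whether the exponent $\Omega(\log k)$ can be improved when the bound must hold for all pivot rules. We also leave open whether an algorithm of a different kind finds exact local minimizers in smoothed polynomial time.
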